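# Exact Complexity Exponents for Multidimensional Global Optimization Problems with Partially Defined Multiextremal Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lipschitz global optimization problems with $N$ variables and $m$ constraints are studied in the case where each function can be evaluated only at points satisfying all the preceding constraints. The optimal exponent of $1/\varepsilon$ in the number of trials needed to obtain a feasible $\varepsilon$-optimal point is determined, for arbitrary Lipschitz data and almost every right-hand side. If the accuracy has to be guaranteed, the worst-case exponent is $N(N-1)\cdots(N-m)$ for $m\le N-2$ and $N!$ for larger $m$. It is $N$ for functions defined everywhere. The exponent is also found for every value of the near-optimality dimension, for search with unknown Lipschitz constants, and for constraints that report only failure. The upper bounds are attained by deterministic algorithms that can be executed along a Peano curve. The lower bounds hold for all randomized methods.

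## 1. Introduction

In many design problems a simulation produces its outputs one after another and is aborted as soon as one of them violates its specification. Sergeyev, Pugliese and Famularo [13] considered the resulting class of global optimization problems, which can be described informally as follows:

(i) the objective function is a multiextremal black box;

(ii) so are the constraints, and the feasible region may be disconnected;

(iii) the functions are only known to be Lipschitz;

(iv) where a constraint is violated, the later constraints and the objective cannot be evaluated.

They distinguish two tasks. In task (S1) a method must stop with a guaranteed $\varepsilon$-approximation of the minimum. This is impossible without global information [14], so a Lipschitz constant will be supplied. In task (S2) no constant is known, and the method is judged by the best value it has found.

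They also discuss three treatments of the constraints. Penalty methods need all the functions everywhere, which (iv) forbids. One may assign a large value to every infeasible point, as is common for hidden constraints [8, 15]. Finally, the index scheme of Strongin and Markin [16, 17] uses the value of the first violated constraint. It is natural to ask how much is lost through (iv), and how much of the loss the index scheme recovers. The results for this scheme known to us, including [12, 13, 17], establish convergence but do not answer these questions.

With box constraints only, the number of trials is well understood. It is governed by the size of the near-optimal sets [5, 10], and for (S1) sharp instance-dependent bounds are due to Bachoc, Cesari and Gerchinovitz [1] and Zhao [19]. With functional constraints, Kannan and Barton [6] count the boxes that branch-and-bound visits near a minimizer, and Vinod, Israel and Topcu [18] give evaluation budgets for functions with Lipschitz gradients. These works do not cover the class (i)–(iv).

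In this paper both questions are answered. Some genericity is needed, because a feasible island can be arbitrarily small. We exclude only a null set of right-hand sides and assume no regularity of the feasible region. Let $d\in[0,N]$ be the near-optimality dimension of the problem, defined in Section 2. Put $\bar d=\min\{d,N-1\}$, $(N)_r=N(N-1)\cdots(N-r+1)$ with $(N)_0=1$, and
$$E(d)=\max_{0\le r\le \min\{m,N-1\}}\ (N)_r\,\min\{d,N-r\}.$$
We prove that the optimal exponents are those of Table 1.

**Table 1.** Optimal exponents of $1/\varepsilon$ over problems of near-optimality dimension at most $d$.

| Result of a trial | (S1) | (S2) |
|---|---|---|
| all the functions | $d$ | $d$ |
| the functions up to the first violated constraint | $E(d)$ | $\max\{d,\ N\bar d/(\bar d+1)\}$ |
| the objective value, or a failure flag | $\infty$ | $\max\{d,\ (N+1)\bar d/(\bar d+1)\}$ |

The first row adapts known arguments and is included for comparison. The main result is the entry $E(d)$, which reaches $N!$. For six variables and three constraints, the size of the largest test problem in [13], property (iv) raises the worst-case exponent from $6$ to $360$.

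The factorial arises as follows. If $n$ cubes have to be examined, a typical right-hand side can come within relative distance $1/n$ of the minimum of a constraint over one of them. Excluding that cube requires $n^N$ subcubes. The same thing then happens among these subcubes for the preceding constraint, and so on. The use of random perturbations to create such gaps is familiar from smoothed analysis (see [2]). Here the gaps have to be controlled jointly along chains of nested cubes.

Section 2 states the problem and presents the algorithms. Their convergence rates are established in Section 3. Section 4 constructs test problems on which no method is faster, and Section 5 concludes the paper.

## 2. Theoretical background and the algorithms

Let $N\ge2$, $m\ge1$ and $D=[0,1]^N$. Distances are taken in the maximum norm, and $\mathbf 1=(1,\dots,1)$. The *data* are functions $G_1,\dots,G_m$ and $\varphi=G_{m+1}$ such that
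$$|G_i(y')-G_i(y'')|\le L\|y'-y''\|,\qquad y',y''\in D. \tag{1}$$
For a right-hand side $t\in\mathbb R^m$ put
$$Q_1=D,\qquad Q_{i+1}=\{y\in Q_i: G_i(y)\le t_i\},\qquad v(t)=\min\{\varphi(y):y\in Q_{m+1}\}.$$
Let $T$ be the set of $t$ for which $Q_{m+1}\neq\emptyset$. "Almost every $t$" refers to Lebesgue measure on $T$.

Requiring (1) on all of $D$ loses nothing, since a Lipschitz function on a subset extends with the same constant [9]. Partial definition is expressed by what a *trial* at a point $y$ reveals. Let the index $\nu(y)$ be the largest $i$ with $y\in Q_i$.

- A *complete trial* returns $G_1(y),\dots,G_{m+1}(y)$.
- An *index trial* returns $G_1(y),\dots,G_{\nu(y)}(y)$.
- A *barrier trial* returns $\varphi(y)$ if $y$ is feasible, and "failure" otherwise.

A method chooses its trial points as measurable functions of $t$, of the previous results and possibly of random bits. An *$\varepsilon$-solution* is a feasible trial point with $\varphi(y)\le v(t)+\varepsilon$.

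A method for (S1) is given $L$ and $\varepsilon$. For all data satisfying (1), almost every $t$ and all $\varepsilon>0$, it must stop and return an $\varepsilon$-solution with probability at least $2/3$. Its cost $\tau(\varepsilon)$ is the expected number of trials. A method for (S2) is given neither $L$ nor $\varepsilon$, and $\tau(\varepsilon)$ is the number of trials up to its first $\varepsilon$-solution. In both cases the *exponent* of the method on a fixed problem is
$$\limsup_{\varepsilon\to0}\ \frac{\log\tau(\varepsilon)}{\log(1/\varepsilon)} .$$

A *cube of level $j$* is one of the $2^{jN}$ closed dyadic subcubes of $D$ with side $2^{-j}$. Its *children* are its $2^N$ subcubes of level $j+1$. Introduce the violation and the improvement function (compare [11]):
$$V_t(y)=\max_{1\le i\le m}\,(G_i(y)-t_i),\qquad \Psi_t(y)=\max\{V_t(y),\ \varphi(y)-v(t)\}.$$
Let $K_j(t)$ be the number of cubes of level $j$ that meet $\{\Psi_t\le2^{-j}\}$. By analogy with [3, 7, 10], the *near-optimality dimension* is
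$$d(t)=\limsup_{j\to\infty}\ j^{-1}\log_2K_j(t)\in[0,N].$$
None of the algorithms is told $d(t)$.

The algorithms for index and barrier trials share one outer scheme. It uses a constant $L$, a final level $J$, and a routine that, given a cube $c$, returns either a feasible trial point $z(c)\in c$ or the answer "empty".

**Step 0.** Set $j=0$ and let the list consist of $D$.

**Step 1.** Apply the routine to each cube of the list and delete the cubes declared empty.

**Step 2.** Let $Z_j$ be the least value of $\varphi$ found so far ($+\infty$ if there is none). Delete the cubes with $\varphi(z(c))>Z_j+L2^{-j}$.

**Step 3.** If $j=J$, stop and return the best point found. Otherwise replace each cube by its children, increase $j$ by one and go to Step 1.

**The exact routine.** We define procedures $\mathrm{Find}_i(c)$ that return a trial point in $c\cap Q_i$ or report that this set is empty. $\mathrm{Find}_1(c)$ makes an index trial at the centre of $c$ and returns the centre. For $1\le i\le m$, the procedure $\mathrm{Find}_{i+1}(c)$ starts with its own list $\{c\}$ and repeats two steps.

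**Step F1.** For each cube $c'$ of the list, of side $h$, call $\mathrm{Find}_i(c')$. If it gives a point $z$ with $G_i(z)\le t_i$, return $z$ at once. If it gives "empty", or a point with $G_i(z)>t_i+Lh$, delete $c'$.

**Step F2.** If no cube is left, return "empty". Otherwise replace each cube by its children.

*Algorithm A* is the outer scheme with the routine $\mathrm{Find}_{m+1}$ and the least $J\ge0$ such that $L2^{-J}\le\varepsilon$.

**The truncated routine.** This routine has two further parameters, a rational $\gamma>1$ and a positive integer $A$. For a cube $c$ of level $j$ put
$$\ell(j)=\min\{J,\ \lceil\gamma j\rceil+A\}.$$
The routine subdivides $c$ level by level and makes trials at the centres of its subcubes of levels $j,\dots,\ell(j)$. It returns the first feasible centre, or "empty" if it meets none. With index trials, a subcube of level $\ell$ is not subdivided if its centre violates the first violated constraint by more than $L2^{-\ell}$. With barrier trials, every subcube is subdivided. The answer "empty" may be wrong.

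*Algorithm B* interleaves runs of the outer scheme with the truncated routine. Number the triples $(L,\gamma,A)$ with positive integer $L$ by $p=1,2,\dots$. In round $n$, each unfinished run $(p,J)$, $J\ge1$, such that $p^2J^2$ divides $n$ makes its next trial. The first $n$ rounds contain at most $(\pi^2/6)^2n\le3n$ trials. Hence a run that needs $n$ trials is finished within $3p^2J^2n$ trials. Algorithm B has no parameters.

The cubes of level $j$ are the images of intervals of length $2^{-jN}$ under the Peano (Hilbert) curve used in [13]. The algorithms never use adjacency of cubes, and the proofs remain valid if the centre of each cube is replaced by any fixed point of it. Both algorithms can therefore be executed on the reduced one-dimensional problem.

## 3. Convergence rates

Fix data satisfying (1). The letter $C$ denotes constants that may depend on the data, on $t$ and on fixed auxiliary parameters, but not on the levels or on $\varepsilon$. The first lemma is a form of the generic calmness observed by Clarke [4].

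**Lemma 1.** *Almost every $t$ is interior to $T$ and admits a number $\kappa$ such that $|v(t')-v(t)|\le\kappa\|t'-t\|$ for all $t'$ near $t$.*

**Proof.** Each line parallel to $\mathbf 1$ meets $T$ in a half-line. On it $v$ is monotone, so it has a finite derivative almost everywhere. The function $v$ is lower semicontinuous, hence Borel. By Fubini's theorem, $v(t\pm h\mathbf 1)=v(t)+O(h)$ for almost every $t$. It remains to note that $v(t+h\mathbf 1)\le v(t')\le v(t-h\mathbf 1)$ for $h=\|t'-t\|$. ∎

Let $B_j(t)\subset\mathbb R^m$ be the half-open dyadic box of side $2^{-j}$ containing $t$.

**Lemma 2.** *Fix $l$. For each tuple $\mathbf j=(j_0,\dots,j_l)$ of nonnegative integers let $X_{\mathbf j}\ge0$ be a bounded Borel function on $\mathbb R^m$, and let $\bar X_{\mathbf j}(t)$ be its mean over $B_{j_0}(t)$. Then for almost every $t$ there is a $C$ such that*
$$X_{\mathbf j}(t)\le C\,\bar X_{\mathbf j}(t)\prod_{p=0}^l(1+j_p)^2\qquad\text{for all }\mathbf j .$$

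**Proof.** On a box with zero mean, $X_{\mathbf j}=0$ almost everywhere, and we set $X_{\mathbf j}/\bar X_{\mathbf j}=0$ there. The integral of this ratio over a unit dyadic box is at most $1$. So the sum of the ratios with weights $\prod_p(1+j_p)^{-2}$ is locally integrable, and thus finite almost everywhere. ∎

Lemma 2 will be applied to countably many families, and all the exceptional sets are discarded at once.

Let $B$ be a dyadic box of side $h=2^{-j}$, let $a$ be a positive integer and let $I\subset\{1,\dots,m\}$. Denote by $\mathcal A^a_I(B)$ the set of cubes $c$ of level $j$ for which there are $y\in c$ and $t'\in B\cap T$ with
$$\Psi_{t'}(y)\le ah,\qquad |G_i(y)-t'_i|\le ah\quad(i\in I).$$
This set does not change when $t$ moves inside $B$, which allows averaging over $B$.

**Lemma 3.** *For almost every $t$, all $a$ and $I$, and every $\eta>0$,*
$$\#\mathcal A^a_I(B_j(t))\le C\,2^{(\delta_{|I|}+\eta)j},\qquad\text{where }\ \delta_r=\max\{0,\min\{d(t),N-r\}\}.$$

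**Proof.** By Lemma 1, for large $j$ each of these cubes meets $\{\Psi_t\le(a+1+\kappa)h\}$. Fix an integer $b$ with $2^b\ge a+1+\kappa$. The number of cubes is then at most $2^{bN}K_{j-b}(t)\le C2^{(d(t)+\eta)j}$.

The centre $z$ of each of the cubes also satisfies $|G_i(z)-t_i|\le(a+1+L)h$ for $i\in I$. Let $Y_j(t)$ count all cubes of level $j$ with this property. Its mean over a unit box is at most $C2^{jN}h^{|I|}$. Lemma 2, applied to the tuples $(0,j)$, gives
$$Y_j(t)\le C(1+j)^2\,2^{(N-|I|)j}. \tag{2}$$
The two bounds prove the lemma. ∎

The next two lemmas describe the outer scheme and the exact routine.

**Lemma 4.** *Let $\hat y$ be feasible with $\varphi(\hat y)\le v(t)+a'2^{-J}$. Suppose that the routine never declares empty a cube containing $\hat y$. Then $Z_j\le\varphi(\hat y)+L2^{-j}$ for each completed level $j$, and $\Psi_t\le(6L+a')2^{-j}$ on every cube of level $j$ that enters the list.*

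**Proof.** If the list at level $j$ has a cube containing $\hat y$, the first claim follows from (1). Otherwise such a cube $c$ was deleted in Step 2 at some level $i<j$. In that case $\varphi(\hat y)\ge\varphi(z(c))-L2^{-i}>Z_i\ge Z_j$.

On $D$ we have $\Psi_t\le L$. For $j\ge1$ put $h=2^{-j}$. The parent of a listed cube contains a feasible point $z$ with $\varphi(z)\le Z_{j-1}+2Lh\le\varphi(\hat y)+4Lh$. On the parent, therefore, $V_t\le2Lh$ and $\varphi\le\varphi(\hat y)+6Lh$. ∎

Put $w_i(c)=\min\{G_i(y):y\in c\cap Q_i\}$, with the value $+\infty$ if the set is empty. This is a lower semicontinuous function of $t_1,\dots,t_{i-1}$ only.

**Lemma 5.** *Every answer of $\mathrm{Find}_i$ is correct. If $\mathrm{Find}_{i+1}(c)$ calls $\mathrm{Find}_i(c')$ for a cube $c'\ne c$ of side $h$, then $|w_i(c)-t_i|\le2Lh$.*

**Proof.** By induction on $i$ and (1), Step F1 never deletes a cube that meets $Q_{i+1}$. This gives correctness.

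The parent of $c'$ was not deleted, so it contains a point $z\in Q_i$ with $G_i(z)\le t_i+2Lh$. Hence $w_i(c)\le t_i+2Lh$. For the other inequality we may suppose that $w_i(c)\le t_i$. The minimizer then lies in $Q_{i+1}$, so it belongs to a listed cube of side $2h$. On that cube $\mathrm{Find}_i$ gave a point $z'$ with $G_i(z')\le w_i(c)+2Lh$. The procedure went on, so $G_i(z')>t_i$. ∎

**Theorem 1.** *Whenever Algorithm A stops with $t\in T$, it returns an $\varepsilon$-solution. For almost every $t$ it stops for all $\varepsilon$, and its exponent is at most $E(d(t))$.*

**Proof.** The first claim follows from Lemmas 4 and 5, with $\hat y$ a global minimizer and $a'=0$.

*Coding of the trials.* Each trial is made inside a stack of calls
$$\mathrm{Find}_{m+1}(c^{m+1}),\ \dots,\ \mathrm{Find}_1(c^1),\qquad c^{m+1}\supset\dots\supset c^1 .$$
Different trials have different stacks. Let $I=\{i_1>\dots>i_r\}$ be the set of $i$ with $c^i\neq c^{i+1}$. Let $c_0\supset\dots\supset c_r$ be the distinct cubes of the stack, and let $j_0<\dots<j_r$ be their levels. The set $I$ and these cubes determine the stack, and $j_0\le J$. Lemma 5 gives
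$$|w_{i_p}(c_{p-1})-t_{i_p}|\le2L\,2^{-j_p},\qquad1\le p\le r. \tag{3}$$
The minimum in (3) is attained in $c_{p-1}$. Together with (1), this implies
$$|G_{i_p}(y)-t_{i_p}|\le2L\,2^{-j_l}\qquad\text{for all }y\in c_l,\quad0\le l<p\le r. \tag{4}$$
Fix an integer $a\ge6L$. By (4) and Lemma 4, $c_0$ belongs to $\mathcal A=\mathcal A_I^a(B_{j_0}(t))$.

*Counting the beginnings of chains.* Fix $I$, a number $1\le l\le r$ and levels $j_0<\dots<j_l$. Let $X_l(t)$ be the number of chains $c_0\supset\dots\supset c_{l-1}$ of levels $j_0,\dots,j_{l-1}$ such that

- $c_0\in\mathcal A$;
- (3) holds for $p\le l$;
- $|G_{i_p}(z)-t_{i_p}|\le2L2^{-j_{l-1}}$ for $p>l$, where $z$ is the centre of $c_{l-1}$.

There are $\#\mathcal A\cdot2^{N(j_{l-1}-j_0)}$ candidate chains. For a fixed chain, the $p$-th inequality confines $t_{i_p}$ to an interval whose position depends only on coordinates of $t$ with smaller numbers. Integrate over $B_{j_0}(t)$ in the order $t_m,t_{m-1},\dots,t_1$. This gives
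$$\bar X_l\le C\,\#\mathcal A\cdot2^{N(j_{l-1}-j_0)}\cdot2^{-(r-l)(j_{l-1}-j_0)}\prod_{p=1}^l2^{-(j_p-j_0)}. \tag{5}$$
Fix $0<\eta<1$ and write
$$\Delta_p=j_p-j_{p-1},\qquad x_0=(\delta_r+\eta)j_0,\qquad x_p=x_{p-1}+(N-r+p-1)\Delta_p .$$
In the exponent of (5), the coefficient of $\Delta_p$ for $p<l$ is
$$N-(r-l)-(l-p+1)=N-r+p-1,$$
and the coefficient of $\Delta_l$ is $-1$. By Lemmas 2 and 3, for almost every $t$ and all levels,
$$X_l(t)\le C(1+j_l)^{2m+2}\,2^{x_{l-1}-\Delta_l}. \tag{6}$$

*The levels that can occur.* Suppose that some trial has the set $I$ and the levels $j_0,\dots,j_r$. By (3) and (4), $X_l(t)\ge1$ for every $l$. So (6) gives
$$\Delta_l\le x_{l-1}+C\log(2+j_l).$$
Since $x_{l-1}\le(N+1)j_{l-1}$, it follows that $j_l\le C(1+j_{l-1})$. Consequently
$$j_r\le C(1+J),\qquad\Delta_l\le x_{l-1}+C\log(2+J). \tag{7}$$

If $r\le N-1$, the coefficients $N-r+l-1$ are positive, and (7) yields $x_l\le(N-r+l)\,x_{l-1}+C\log(2+J)$. Therefore
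$$x_r\le(N)_r(\delta_r+\eta)J+C\log(2+J).$$
If $r\ge N$, then $\delta_r=0$, and we use the cruder bound $x_l\le x_{l-1}+(N-1)\Delta_l\le Nx_{l-1}+C\log(2+J)$. In both cases
$$x_r\le\big(E(d(t))+N^m\eta\big)J+C\log(2+J). \tag{8}$$

*Summation.* For $r\ge1$, the number of trials with given $I$ and given levels is at most
$$X_r(t)\,2^{N\Delta_r}\le C(1+j_r)^{2m+2}\,2^{x_r}.$$
For $r=0$ it is at most $\#\mathcal A\le C2^{x_0}$. By (7), at most $C(1+J)^{m+1}$ choices of $I$ and of the levels occur. By (8), the total number of trials is at most
$$C(1+J)^C\,2^{(E(d(t))+N^m\eta)J}.$$
A run that did not stop would make infinitely many trials, so the algorithm stops. Letting $\eta\to0$ completes the proof. ∎

For task (S2) it is unnecessary to prove that a cube is empty. It suffices not to lose one good point, and this is much cheaper.

**Theorem 2.** *For almost every $t$, with $d=d(t)$, the exponent of Algorithm B is at most $\max\{d,N\bar d/(\bar d+1)\}$ with index trials, and at most $\max\{d,(N+1)\bar d/(\bar d+1)\}$ with barrier trials.*

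**Proof.** Fix an integer $L$ satisfying (1), an integer $a\ge(6+\kappa)L$, a number $\eta>0$ and a rational $\gamma\in(1+\bar d+\eta,\ 1+\bar d+2\eta)$. Put $\mathcal B_j=\bigcup_i\mathcal A^a_{\{i\}}(B_j(t))$. By Lemma 3, $\#\mathcal B_j\le C2^{(\bar d+\eta)j}$.

*Choice of $A$.* Let $W_t(c)=\min_{y\in c}V_t(y)$. Since $W_{t+s\mathbf 1}(c)=W_t(c)-s$, the inequality $|W_t(c)|\le L2^{-\ell}$ holds on at most a fraction $C2^{j-\ell}$ of a box of side $2^{-j}$. By Lemma 2, the number of cubes of $\mathcal B_j$ satisfying it, for $\ell\ge\gamma j$, is at most
$$C(1+\ell)^4\,2^{(1+\bar d+\eta)j-\ell}\le C(1+\ell)^4\,2^{-\theta\ell},\qquad\theta=1-\frac{1+\bar d+\eta}{\gamma}>0 .$$
This is less than $1$ for large $\ell$. So $A$ can be fixed in such a way that
$$|W_t(c)|>L2^{-\lceil\gamma j\rceil-A}\qquad\text{for all }j\text{ and all }c\in\mathcal B_j. \tag{9}$$
Consider the run with parameters $L,\gamma,A$ and a large $J$.

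*Accuracy.* Let $\hat y$ be a minimizer for the right-hand side $t-L2^{-J}\mathbf 1$. By Lemma 1, $\varphi(\hat y)\le v(t)+\kappa L2^{-J}$. We claim that every cube $c\ni\hat y$ of level $j\le J$ satisfies
$$W_t(c)\le-L2^{-\ell(j)}. \tag{10}$$
This is clear if $\ell(j)=J$. Otherwise, failure of (10) gives $-L2^{-\ell(j)}<W_t(c)\le V_t(\hat y)\le0$. The point $\hat y$ then shows that $c\in\mathcal B_j$, which contradicts (9).

Take a point of $c$ attaining $W_t(c)$. It is feasible, so the subcubes containing it are never excluded from subdivision. By (10), such a subcube of level $\ell(j)$ has a feasible centre. Thus $c$ is not declared empty, and Lemma 4 gives $Z_J\le v(t)+(\kappa+1)L2^{-J}$.

*Cost.* By Lemma 4, $\Psi_t\le a2^{-j}$ on the listed cubes of level $j$. By Lemma 3 there are at most $C2^{(d+\eta)j}$ of them. A cube with a feasible centre costs one trial. A cube with an infeasible centre $z$ has $0<V_t(z)\le a2^{-j}$, so it belongs to $\mathcal B_j$.

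With barrier trials, at most $\#\mathcal B_j\cdot2^{N(\ell-j)}$ subcubes of level $\ell>j$ are examined in these cubes. With index trials, a subcube is examined only if the centre $z$ of its parent satisfies $|G_i(z)-t_i|\le2L2^{-\ell}$ for some $i$. For a fixed subcube this holds on at most a fraction $C2^{j-\ell}$ of $B_j(t)$, and Lemma 2 applies.

Put $M=N$ for barrier trials and $M=N-1$ for index trials. In both cases the number of examined subcubes is at most
$$C(1+J)^4\,2^{\eta J}\,2^{\bar dj+M(\ell-j)} .$$
Here $M\ge\bar d$, $\ell\le J$ and $j\ge(\ell-A-1)/\gamma$. Hence
$$\bar dj+M(\ell-j)\le\Big(M-\frac{M-\bar d}{\gamma}\Big)J+C .$$
Summation over $j$ and $\ell$, and the interleaving of the runs, add only factors polynomial in $J$. As $\eta\to0$, the coefficient of $J$ tends to $(M+1)\bar d/(\bar d+1)$. ∎

For comparison, we record the rate of ordinary branch-and-bound.

**Theorem 3.** *With complete trials, both tasks can be solved with exponent at most $d(t)$ for almost every $t$.*

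**Proof.** Proceed level by level, trying the centres $z$ of the listed cubes of side $h$. Let $Z$ be the best feasible value found. Delete a cube if $V_t(z)>Lh$ or $\varphi(z)>Z+Lh$, and subdivide the others. A cube containing a minimizer survives, so the least value of $\varphi(z)-Lh$ over the survivors is a lower bound for $v(t)$. Stop when it is within $\varepsilon$ of $Z$.

Let $t$ be as in Lemma 1, let $h$ be small, and let $\hat y$ be a minimizer for $t-Lh\mathbf 1$. A cube of side $h$ containing $\hat y$ has a feasible centre. If it is not listed, then already $Z<\varphi(\hat y)$. In either case $Z\le v(t)+(\kappa+1)Lh$. The survivors therefore satisfy
$$\Psi_t(z)\le(\kappa+2)Lh,\qquad\varphi(z)\ge v(t+Lh\mathbf 1)\ge v(t)-\kappa Lh .$$
So the method has stopped once $h\le\varepsilon/C$, and Lemma 3 bounds its cost. For (S2), interleave non-stopping runs with $L=1,2,\dots$. ∎

The dimension $d(t)$ is reduced by every constraint that affects the optimal value.

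**Corollary 1.** *For almost every $t$, if $k$ of the derivatives $\partial v/\partial t_i$ are nonzero, then $d(t)\le N-k$. In particular, for $k=N$ the error of Algorithm B decreases faster than any power of the number of trials, even with barrier trials.*

**Proof.** By Stepanov's theorem, a function is differentiable at almost every point where it has a finite pointwise Lipschitz constant. By Lemma 1 we may thus assume that $v$ is differentiable at $t$. Let $\partial_iv(t)\ne0$, so that $\partial_iv(t)<0$. Suppose that $\Psi_t(y)\le h$ and $G_i(y)<t_i-ah$. Then $y$ is feasible for $t'=t+h\mathbf 1-(a+1)he_i$, so
$$h\ge v(t')-v(t)=h\Big(\sum_l\partial_lv(t)+(a+1)|\partial_iv(t)|\Big)+o(h).$$
For a large fixed $a$ this is impossible when $h$ is small. Hence $|G_i-t_i|\le ah$ on $\{\Psi_t\le h\}$ for each of the $k$ indices, and (2) applies. ∎

## 4. Hard test problems

This section shows that no entry of Table 1 can be lowered. In all the problems $t\ge0$, and constraints that are not specified are $G_i\equiv-1$.

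*Problem 1.* Fix $0\le r\le\min\{m,N-1\}$ and $0<\delta\le N-r$. Write $y^{(s)}=(y_{s+1},\dots,y_N)$. The following construction is made for every sufficiently large $j$, with
$$h_0=2^{-j},\qquad q=\lfloor j^{-2}2^{j\delta/(N-r)}\rfloor,\qquad n_0=q^{N-r},$$
$$h_{l+1}=h_l/n_l,\qquad n_{l+1}=\lfloor n_l/8\rfloor^{N-r+l+1},\qquad0\le l<r. \tag{11}$$
A *cell of rank $l$* will be a cube of side $2h_l$ in the space of the variables $y^{(r-l)}$. Its *core* is the concentric cube of side $h_l$. Cells of rank $l$ come in groups of $n_l$.

For each $j$ there is one group of rank $0$, obtained by dividing a cubic block of side $2qh_0$. These sides are at most $2j^{-2}2^{-j(1-\delta/(N-r))}$. So the blocks can be placed corner to corner along the diagonal of $[0,1]^{N-r}$, accumulating at the origin. Let $F$ consist of the origin and the centres of all cells of rank $0$. The blocks with numbers above $j$ lie in a cube of side $C2^{-j(1-\delta/(N-r))}$, and the other blocks have at most $C2^{j\delta}$ cells. Hence $F$ can be covered by $C2^{j\delta}$ cubes of side $2^{-j}$.

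Let $U_1,\dots,U_{n_l}$ be a group of rank $l<r$, and put $s=r-l$. For $y^{(s)}\in U_p$ define
$$G_s(y)=y_s+\min\big\{\operatorname{dist}(y_s,\ ph_{l+1}+h_l\mathbb Z),\ \operatorname{dist}(y^{(s)},\partial U_p)\big\}.$$
For each $b\in ph_{l+1}+h_l\mathbb Z$ we have $G_s(y)=b$ whenever $y^{(s-1)}$ lies in the *plateau*
$$[b-h_l/2,\ b]\times\operatorname{core}(U_p).$$
In each plateau with $h_l/2\le b\le1$, take the concentric cube of side $h_l/4$ and place in it $n_{l+1}$ non-overlapping cubes of side $2h_{l+1}$. They form a group of rank $l+1$. Their distance from the boundary of the plateau is at least $h_l/8$.

Cells of equal rank do not overlap, even for different $j$. If $y^{(s)}$ lies in no cell of rank $r-s$, put $G_s(y)=y_s$. Finally, let
$$\varphi(y)=\operatorname{dist}(y^{(r)},F)-y_1-\dots-y_r .$$
The constraints are $2$-Lipschitz and $\varphi$ is $N$-Lipschitz.

**Theorem 4.** *Problem 1 has $d(t)\le\delta$ for all $t\in[1/4,3/4]^m$. Let $L\ge9N+16$. Every method for (S1) with index trials satisfies, for almost every such $t$,*
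$$\tau(\varepsilon)\ge\varepsilon^{-(N)_r\delta+o(1)}\qquad(\varepsilon\to0).$$
*For $r=0$ the same is true with complete trials.*

**Proof.** We have $G_s(y)\ge y_s$ for $s\le r$, with equality when $y^{(r)}=0$. So $v(t)=-t_1-\dots-t_r$. If $\Psi_t(y)\le h$, then $y_s\le t_s+h$ for $s\le r$, and
$$\operatorname{dist}(y^{(r)},F)+\sum_{s\le r}(t_s-y_s)\le h.$$
Hence $|y_s-t_s|\le Nh$ and $\operatorname{dist}(y^{(r)},F)\le Nh$. The covering bound for $F$ gives $d(t)\le\delta$.

Let $\varepsilon$ be small and choose $j$ with $h_0/2<\varepsilon\le h_0$. Start from the group of rank $0$ belonging to $j$ and descend as follows. In a group of rank $l<r$, let $b$ be the least multiple of $h_{l+1}$ exceeding $t_{r-l}$. There is exactly one $p\in\{1,\dots,n_l\}$ with $b\in ph_{l+1}+h_l\mathbb Z$. Pass to the group inside the plateau determined by $p$ and $b$.

After $r$ steps we reach a group of $n_r$ cells in $D$. Let $z$ be the centre of any one of them. By construction,
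$$t_s<G_s(y)\le t_s+h_{r-s+1}\qquad\text{if }\|y-z\|\le h_{r-s}/8,\quad1\le s\le r. \tag{12}$$
Also $z_s\ge t_s-h_0$ for $s\le r$ and $\operatorname{dist}(z^{(r)},F)\le h_0$. Thus $\varphi(z)\le v(t)+Nh_0$.

Put $\beta_l(y)=\max\{0,\ h_l-8\|y-z\|\}$ and define modified data
$$\tilde G_s=G_s-\beta_{r-s+1}\quad(1\le s\le r),\qquad\tilde\varphi=\varphi-(N+2)\beta_0 .$$
They satisfy (1). By (12), the point $z$ is feasible for them, and $\tilde\varphi(z)\le v(t)-2h_0$.

Let $O_z$ be the ball of radius $h_r/8$ about $z$. We claim that an index trial outside $O_z$ gives the same result for the original and the modified data. For $r=0$ this is true even for a complete trial. For $r\ge1$, the function $G_1$ is changed only in $O_z$. By (12), each later $G_s$ is changed only where constraint $s-1$ of the original problem is violated, and $\varphi$ is changed only where constraint $r$ is violated. The claim follows by induction on $s$.

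At a feasible point outside $O_z$, therefore, $\tilde\varphi\ge v(t)$. Such a point is not an $\varepsilon$-solution of the modified problem.

There are only countably many modified data sets, one for each cell of rank $r$. So for almost every $t$ the method is correct on all of them. On the data modified at $z$, it must make a trial in $O_z$ with probability at least $2/3$. Up to that trial its runs on the two problems coincide, so the same holds on the original data.

The $n_r$ balls $O_z$ are disjoint, whence $\tau(\varepsilon)\ge2n_r/3$. Finally, (11) gives $n_r\ge n_0^{(N)_r}/C$, and $n_0=\varepsilon^{-\delta+o(1)}$. ∎

Taking $\delta=\min\{d,N-r\}$ and the best $r$ gives the lower bound $E(d)$. Taking $r=0$ gives the bound $d$ for complete trials. The bounds hold for one fixed data set and all small $\varepsilon$, even for a method designed for that data set.

*Problem 2.* Let $G_1(y)=y_1$, $\varphi(y)=\|y^{(1)}\|-y_1$ and $0<t_1<1/2$, so that $d(t)=0$. For a rational point $z\in D$ with $z_1=1$ and a rational $b\in(0,t_1)$, put
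$$\tilde G_1=\min\{y_1,\ b+\|y-z\|\},\qquad\tilde\varphi=\varphi-8\max\{0,\ y_1-1/2\}.$$
Barrier trials distinguish these data from the original ones only in the ball of radius $t_1-b$ about $z$. For $\varepsilon\le1$, all $\varepsilon$-solutions of the modified problem lie in that ball. Arbitrarily many disjoint balls of this kind can be chosen. For $L\ge10$, the argument of Theorem 4 shows that (S1) with barrier trials has infinite cost.

For (S2) we use nested random constructions, in the spirit of the lower bounds of Kleinberg, Slivkins and Upfal [7]. They rest on the following observation.

$(\ast)$ *Let a target be uniformly distributed among $M$ non-overlapping cubes. Suppose that the results of trials outside its interior agree with a fixed reference rule, independent of the target. Then the first $n$ trials hit its interior with probability at most $n/M$.*

To see this, fix the random bits of the method and run it against the reference rule. Its first $n$ trials hit the interiors of at most $n$ of the cubes.

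*Problem 3.* Fix $0<d\le N-1$. Only $G=G_1$ is non-constant, and we write $t$ for $t_1$. A *cell of generation $k$* is a cube of side $\rho_k$ carrying a *label*, which is an interval of length $\lambda_k=\rho_k/8$. The labels of each generation partition $[0,1/8]$ up to endpoints. Generation $0$ consists of $D$. Choose successively integers $u_k$ so large that
$$u_k\ge\rho_k^{-k},\qquad n_k:=\lfloor u_k^{d/(N-1)}\rfloor^{N-1}\ge2^{k+5},$$
and put $h_k=\lambda_k/u_k$ and $\lambda_{k+1}=h_k/n_k$. Each cell of generation $k$ is treated as follows.

1. In its concentric cube of side $\rho_k/2$, place cubes of side $h_k$, called *plateaus*, with centres on a grid of step $4h_k$. They form $u_k$ consecutive layers along the first axis. Each layer is the same $(N-1)$-dimensional cubic array of $n_k$ plateaus.

2. Divide the label of the cell into $u_k$ equal parts and assign them to the layers in order. Divide each part into $n_k$ equal labels and assign these to the plateaus of the layer by a uniformly random bijection. Let $b_P$ be the right end of the label of a plateau $P$.

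3. In the concentric cube of side $h_k/2$ of each plateau, fix $M_k=\lfloor n_k/16\rfloor^N$ non-overlapping cubes of side $\rho_{k+1}$. One of them, chosen uniformly, becomes a cell of generation $k+1$ and inherits the label of the plateau.

All random choices are independent.

To define $G$, start from the constant $1/8$. On each cell, generation after generation, replace the current constant value $b$ by
$$\min\Big\{b,\ \min_P\big(b_P+\operatorname{dist}(y,P)\big)\Big\}, \tag{13}$$
where $P$ runs over the plateaus of the cell. This function equals $b$ on the boundary of the cell, because $\lambda_k\le\rho_k/4$. It equals $b_P$ on $P$, because $|b_P-b_{P'}|\le\operatorname{dist}(P,P')$. The limit $G$ is $1$-Lipschitz. On a plateau $P$ it takes values in the closed label of $P$, and it equals $b_P$ outside the interior of the cell chosen in $P$.

Let $\mathcal C_k$ be the union of the cells of generation $k$, and $\mathcal P_k$ the union of their plateaus. Put $\varphi=H-G$, where
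$$H(y)=\sum_{k\ge0}\Big(\min\{\operatorname{dist}(y,\mathcal P_k),\rho_k/4\}+\min\{\operatorname{dist}(y,\mathcal C_{k+1}),h_k/4\}\Big).$$
The terms vary only on the disjoint sets $\mathcal C_k\setminus\mathcal P_k$ and $\mathcal P_k\setminus\mathcal C_{k+1}$, so $H$ is $1$-Lipschitz.

**Theorem 5.** *Every realization of Problem 3 has $d(t)\le d$ for $0<t<1/8$. For each method for (S2) there is a realization on which, for almost every such $t$ and with probability one, its exponent is at least $Nd/(d+1)$ if it uses index trials, and at least $(N+1)d/(d+1)$ if it uses barrier trials.*

**Proof.** Nested cells whose closed labels contain $t$ shrink to a point where $G=t$ and $H=0$. Hence $v(t)=-t$ and
$$\varphi-v(t)=H+(t-G). \tag{14}$$

*Dimension.* If $\Psi_t(y)\le s$, then $|G(y)-t|\le s$ and $H(y)\le2s$. Note also that $n_k\le h_k^{-d}$.

Let $h_k/8\le s<\rho_k/8$. Then $y$ is within $2s$ of a plateau in $\mathcal P_k$ whose label is within $3s$ of $t$. Such plateaus lie in a bounded number of cells, and in at most $Cs/h_k$ consecutive layers of each. Since $d\le N-1$, the number of cubes of side $s$ needed to cover $\{\Psi_t\le s\}$ is at most
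$$C\big(1+n_k(h_k/s)^{N-1}\big)\le Cs^{-d}.$$

Let $\rho_{k+1}/8\le s<h_k/8$. Then $y$ is within $2s$ of a cell of generation $k+1$ whose label is within $3s$ of $t$. These cells have sides at most $8s$, and their number is at most $Cn_k\le Cs^{-d}$. Thus $d(t)\le d$.

*The target.* Assume that $t$ is not an endpoint of any label. The *target* is the cell of generation $k+1$ whose label contains $t$. Put $\varepsilon_k=\lambda_{k+1}/k^2$ and consider two conditions:

(a) $t$ exceeds the left end of the label of the target by more than $\varepsilon_k$;

(b) at least $n_k/k^2$ plateaus in the layer of the target have $b_P>t$.

Each fails on a set of $t$ of measure at most $k^{-2}$. By the Borel–Cantelli lemma, for almost every $t$ both hold for all large $k$. Fix such $t$ and $k$.

By (14), an $\varepsilon_k$-solution $y$ has $H(y)<\rho_{k+1}/4$ and $t-\varepsilon_k\le G(y)\le t$. The first inequality puts $y$ in the interior of a cell of generation $k+1$. By the second and (a), that cell is the target.

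*Index trials.* Condition on all random choices except the position of the target in its plateau $P$. The choices inside a cell are understood to move with it. Outside $P$, neither $G$ nor $H$ depends on this position. In $P$, outside the interior of the target, a trial returns only the value $b_P>t$. So $(\ast)$ applies with $M=M_k$.

*Barrier trials.* Leave random, in addition, the assignment of the labels with $b_P>t$ in the layer of the target to the plateaus that they jointly occupy. On these plateaus every trial outside the interior of the target fails. Outside them, $H$ does not depend on the remaining choices. Moreover, the terms of (13) with $b_P>t$ affect neither the feasibility of a point nor the value of $G$ at a feasible point. So $(\ast)$ applies, and by (b) we now have $M\ge M_kn_k/k^2$.

*Conclusion.* In both cases $\tau(\varepsilon_k)\le M/k^2$ has probability at most $k^{-2}$. Almost surely it happens for only finitely many $k$. The choice of $u_k$ gives
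$$n_k=u_k^{d+o(1)},\qquad M_k=u_k^{Nd+o(1)},\qquad\varepsilon_k=u_k^{-1-d+o(1)},\qquad k=u_k^{o(1)}.$$
This yields the stated exponents almost surely, for almost every right-hand side. Fubini's theorem provides a fixed realization. ∎

It remains to obtain the standard lower bound $d$ for (S2). It is enough to do so for complete trials, which reveal the most.

*Problem 4.* Let $0<d\le N$, and let all constraints be $G_i\equiv-1$. Start from $c_0=D$. Given a cube $c_k$ of side $\rho_k$, choose an integer $u_k\ge2^{k+1}\rho_k^{-k}$ and put $\rho_{k+1}=\rho_ku_k^{-N/d}/2$. Let $P_k$ be the cube of side $u_k\rho_{k+1}\le\rho_k/2$ concentric with $c_k$. Let $c_{k+1}$ be a uniformly random one of its $u_k^N$ equal subcubes. Put
$$\varphi(y)=\sum_{k\ge0}\min\{\operatorname{dist}(y,P_k),\ \rho_k/4\}.$$

This function is $1$-Lipschitz and has minimum $0$. For $\rho_{k+1}/4\le s<\rho_k/4$, the set $\{\varphi\le s\}$ lies within $s$ of $P_k$. It is therefore covered by $C(1+u_k\rho_{k+1}/s)^N\le Cs^{-d}$ cubes of side $s$, so $d(t)\le d$.

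Every point with $\varphi\le\rho_{k+1}/5$ lies in the interior of $c_{k+1}$. Outside this interior, $\varphi$ is determined by $c_0,\dots,c_k$. So $(\ast)$ applies with $M=u_k^N=\rho_{k+1}^{-d+o(1)}$. As in Theorem 5, every method has exponent at least $d$ on some realization.

Problem 3 with $\bar d$ in place of $d$, together with Problem 4, gives all the lower bounds in the (S2) column. This completes the proof of Table 1.

## 5. Conclusions

The optimal complexity exponents of Lipschitz global optimization with partially defined constraints have been determined for almost every right-hand side. They lead to the following conclusions.

- A guarantee of accuracy can be far more expensive than a uniform $\varepsilon$-grid. Its worst-case exponent is $E(N)=N(N-1)\cdots(N-m)$ for $m\le N-2$, and $N!$ for larger $m$.

- Finding a good point is much cheaper than certifying it. The exponent never exceeds $N$, and the optimal one is attained without knowing any constant.

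- The value of the first violated constraint is useful information. It makes (S1) solvable, and for $d\le N-1$ it lowers the exponent of (S2) by exactly $d/(d+1)$.

- The additional cost falls on the constraints. The exact routine ends at its first feasible trial, so Algorithm A evaluates the objective at most $\varepsilon^{-d-o(1)}$ times.

- Reduction to one dimension by the Peano curve does not change the exponents.

The results concern exponents only. The constants depend on the problem and on the right-hand side, and the lower bounds for (S2) hold along a sequence of accuracies. The hard problems are non-differentiable, and the case of smooth data has not been considered.
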